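# When does a concave fusion penalty fuse whole models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hector (2022) learns which data sources share a mean model by applying the minimax concave penalty to the $L_1$ distance between every two parameter vectors. We ask when this penalty fuses whole vectors, as intended, rather than single coordinates. For a loss with bounded curvature, the answer is governed by an index $\kappa$, the product of the concavity parameter and a bound on the information for a pairwise difference. If $\kappa<1$, the global minimizers are exactly those obtained by counting unequal pairs, for any number of sources and any dimension $q$. The constant is sharp: for a quadratic loss whose sources have proportional variance matrices plus a shared effect, and $q\ge2$, partial fusion has probability zero if and only if $\kappa\le1$. For local minimizers, the worst-case threshold is only between $1/q$ and $2/q$. The proof rounds an arbitrary estimate to a partition using a random spanning forest, and when $\kappa\le1$ this does not increase the objective in expectation.

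*Keywords: Data integration, Exact relaxation, Homogeneity pursuit, Minimax concave penalty, Random spanning forest.*

## 1 Introduction

Before several data sources are analyzed together, one must decide which of them follow the same mean model. Hector (2022) argues that this decision should be made for whole sources, since a model whose coefficients are estimated from different collections of data is hard to interpret. To this end, she adds a fusion penalty to a generalized method of moments (GMM) criterion. It is the minimax concave penalty (MCP) of Zhang (2010), applied to the $L_1$ distance between each two parameter vectors. The fusion of entire vectors is called *model fusion*.

The theory for this estimator, as for those of Ma and Huang (2017) and Ma et al. (2020), shows that the oracle estimator is a local minimizer when the true groups are well separated. It does not say whether the penalty itself enforces model fusion. There is reason for doubt, because in variable selection a concave function of an $L_1$ norm is used precisely to select coordinates within groups (Breheny and Huang, 2009; Jiang and Huang, 2015). We therefore ask when model fusion holds for arbitrary data. We contribute (i) a sharp threshold for global minimizers that involves neither the number of sources nor the dimension, (ii) a proof that no such threshold exists for local minimizers, and (iii) a rounding procedure that repairs partially fused estimates.

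The closest earlier results concern simpler penalties. Soubies et al. (2015, 2017) characterize the continuous penalties that are exact substitutes for the $L_0$ penalty in least squares. Those penalties are separable, whereas the $\binom n2$ differences among $n$ sources cannot be varied separately. Marchetti and Zhou (2014) analyze global minimizers of MCP clustering for two points. Nikolova (2005) uses second-order conditions to show that nonzero scalar differences are bounded away from zero at local minimizers, and Zeng and Wu (2018) treat image gradients. Statistical guarantees for global minimizers are available for other scalar fusion criteria (Stokell et al., 2021; Wang et al., 2024). We know of no sharp exactness result for all-pairs fusion of vectors. By (ii), local optimality conditions cannot supply one for the $L_1$ norm.

Our argument is global. It combines the half-quadratic form of a concave penalty (Geman and Reynolds, 1992) with the fact that Laplacian smoothing is an average of cluster means over a random forest (Pilavcı et al., 2021). The new ingredient is an inequality for weighted spanning trees that controls how many pairs the forest separates.

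Section 2 sets up the problem and Section 3 states the main results. Section 4 describes the rounding procedure, and Section 5 works through examples. All proofs are in the Appendices.

## 2 Model Fusion of Multiple Data Sources

### 2.1 Notation and Problem Setup

Let $(x)_+=\max(x,0)$ and $\|x\|_A=(x^\top Ax)^{1/2}$, and let $e_r$ be the $r$th coordinate vector. There are $n\ge2$ data sources, indexed by $a$ and $b$, with parameters $\beta_a\in\mathbb R^q$. Write $\beta=(\beta_a)_{a=1}^n$. For $\delta,\lambda>0$, the objective function is

$$
Q(\beta)=\ell(\beta)+\sum_{a<b}p(\|\beta_a-\beta_b\|_1),\qquad p(t)=\tau-\frac{(\delta\lambda-t)_+^2}{2\delta},\qquad \tau=\frac{\delta\lambda^2}{2}.\tag{1}
$$

Here $p$ is the MCP and $\tau$ is its largest value. In Hector (2022), $K$ studies each observe $J$ dependent outcome vectors, so $n=JK$. The loss is $\ell=\frac12\Psi_N^\top V_N^{-1}\Psi_N$, where $\Psi_N$ stacks the estimating functions averaged over $N$ participants and $V_N$ is their sample second-moment matrix.

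A pair of sources is *fused* if $\beta_a=\beta_b$, *separated* if $\|\beta_a-\beta_b\|_1\ge\delta\lambda$, and *shrunken* otherwise. It is *partially fused* if the two vectors agree in some but not all coordinates. A *group* is a maximal set of fused sources. A *component* is a connected component of the graph that joins all pairs that are not separated.

The ideal criterion for model fusion only asks whether two vectors are equal:

$$
Q_0(\beta)=\ell(\beta)+\tau\,\#\{a<b:\beta_a\ne\beta_b\}.\tag{2}
$$

We have $Q(\beta)\le Q_0(\beta)$, with equality exactly when no pair is shrunken. If a minimizer of $Q$ has no shrunken pair, then no vector that is constant on its groups has a larger penalty. That minimizer is therefore the unpenalized estimator for its own partition.

### 2.2 Curvature of the Loss

We use one assumption on the loss, which need not be convex or additive over sources.

**(C1)** The loss is differentiable. There are weights $w_a>0$ and a positive definite $q\times q$ matrix $A$ with largest diagonal entry $1$ such that, for all $\beta$ and $\beta'$,

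$$
\ell(\beta')\le\ell(\beta)+\nabla\ell(\beta)^\top(\beta'-\beta)+\frac12\sum_a w_a\|\beta_a'-\beta_a\|_A^2 .
$$

This holds whenever $\nabla^2\ell\preceq\operatorname{diag}(w)\otimes A$. The normalization of $A$ and the triangle inequality give $\|x\|_A\le\|x\|_1$. Define

$$
\bar w=\max_{a<b}\frac{w_aw_b}{w_a+w_b},\qquad \kappa=\delta\bar w .
$$

The large sample form of the GMM criterion is the quadratic loss

$$
\ell_y(\beta)=\tfrac12(\beta-y)^\top H(\beta-y),\tag{3}
$$

where $y$ is the unfused estimator and $H\succ0$ is the Godambe information. Our results are most complete when

$$
H^{-1}=\operatorname{diag}(w)^{-1}\otimes A^{-1}+\mathbf 1\mathbf 1^\top\otimes\Sigma_0,\qquad \Sigma_0\succeq0.\tag{4}
$$

In this model the sources have arbitrary relative precisions and depend on one another through a shared effect. It satisfies (C1).

## 3 Properties of the Minimizers

Theorem 1 is our main result. It is deterministic and needs no separation between true parameters.

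**Theorem 1.** *Suppose (C1) holds.*

*(i) At a global minimizer of $Q$, every component that contains a shrunken pair contains a group of at most $\kappa$ sources.*

*(ii) If $\kappa\le1$, then $\inf Q=\inf Q_0$. If $\kappa<1$, then $Q$ and $Q_0$ have the same global minimizers, and none of them has a shrunken pair.*

*Both statements remain true if the $L_1$ norm is replaced throughout by any norm that dominates $\|\cdot\|_A$.*

For $\kappa<1$, the estimator thus depends on the tuning parameters only through $\tau$. With $A=I$, the theorem also covers the $L_2$ penalty of Ma et al. (2020), and the two penalties give identical global minimizers.

Next we show that the constant $1$ cannot be improved. Define the matrix $D_{ab}$ by $D_{ab}\beta=\beta_a-\beta_b$. Let $M_{ab}=(D_{ab}H^{-1}D_{ab}^\top)^{-1}$ be the information for this difference, and put

$$
\kappa_H=\delta\max_{a<b}\max_r\,(M_{ab})_{rr}.
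$$

**Theorem 2.** *Let $q\ge2$ and let $\ell$ be the quadratic loss (3).*

*(i) If $H\preceq\operatorname{diag}(w)\otimes A$ and $\kappa\le1$, then for Lebesgue almost every $y$ the global minimizer is unique and has no partially fused pair.*

*(ii) If $\kappa_H>1$, there is a nonempty open set $\mathcal O$, not depending on $\lambda$, such that for $y\in\lambda\mathcal O$ every global minimizer has a pair that agrees in exactly $q-1$ coordinates.*

*(iii) Under (4), $\kappa_H=\kappa$. If $y$ has a positive density, partial fusion therefore has probability zero if and only if $\kappa\le1$.*

Under (4), model fusion holds for the whole collection exactly when it would hold for each pair analyzed alone. The same reduction to two sources identifies all bounded penalties that can replace the count in (2).

**Corollary 1.** *Fix $w$, $A$ and $\tau>0$. Let $\rho:\mathbb R^q\to[0,\tau]$ be even, with $\rho(0)=0$. Then $\inf_\beta\{\ell(\beta)+\sum_{a<b}\rho(\beta_a-\beta_b)\}=\inf Q_0$ for every loss satisfying (C1) if and only if*

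$$
\rho(x)\ge\tau-\left(\sqrt\tau-\sqrt{\bar w/2}\,\|x\|_A\right)_+^2\quad\text{for all }x.\tag{5}
$$

This is an all-pairs counterpart of the characterization of Soubies et al. (2017).

For a nonlinear GMM criterion, a curvature bound is usually available only near the truth, and this suffices. Let $Q_N$ be (1) with loss $\ell_N$ and tuning parameter $\lambda_N\to0$, with $n$, $q$ and $\delta$ fixed.

**(C2)** With probability tending to one, $\ell_N$ is twice continuously differentiable on a fixed neighborhood $U$ of a point $\beta_*$. For some $H\succ0$ and every sequence $\epsilon_N\to0$, we have $\sup_{\|\beta-\beta_*\|\le\epsilon_N}\|\nabla^2\ell_N(\beta)-H\|\to0$ in probability. The estimator $\widehat\beta_N$ minimizes $Q_N$ over $U$ and converges to $\beta_*$ in probability.

These are the usual consistency and smoothness conditions. See Pilla and Loader (2005) for their counterparts for quadratic inference functions. The true parameters may depend on $N$ and may be arbitrarily close to one another.

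**Corollary 2.** *Suppose (C2) holds.*

*(i) If $H\preceq\operatorname{diag}(w)\otimes A$ and $\kappa<1$, then with probability tending to one $\widehat\beta_N$ has no shrunken pair and is the unpenalized estimator over $U$ for its own partition.*

*(ii) Let $q\ge2$ and $\kappa_H>1$, and let all $n$ blocks of $\beta_*$ be equal. Suppose the truth is $\beta_{0N}=\beta_*+\lambda_Ny$ with $y\in\mathcal O$, that $\nabla\ell_N(\beta_{0N})=O_p(N^{-1/2})$, and that $N^{1/2}\lambda_N\to\infty$. Then $\widehat\beta_N$ has a partially fused pair with probability tending to one.*

Iterative algorithms for (1) may stop at local minimizers, for which the dimension does matter.

**Theorem 3.** *(i) Suppose (C1) holds. At a local minimizer of $Q$, a component with $n'$ sources contains at most $q\kappa(n'-1)$ shrunken pairs. If $\kappa<1/q$, no local minimizer has a shrunken pair.*

*(ii) Let $q\ge2$ and $n=2q$, and take the loss (3) with $H=wI$ for a scalar $w$. If $\kappa=\delta w/2>2/q$, then for all $y$ in a nonempty open set, $Q$ has a strict local minimizer with $2q$ shrunken pairs that each agree in exactly $q-1$ coordinates.*

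The proof of part (i) is a second-order argument in the spirit of Nikolova (2005). For $2/q<\kappa<1$, part (ii) gives locally stable partial fusions that Theorem 1 rules out as global minimizers.

## 4 Implementation

We now show how to pass from any $\beta$, such as the output of an iterative algorithm, to a partition. Label the groups of $\beta$ by $g$ and $h$. Group $g$ has common value $\theta_g$, size $m_g$ and weight $W_g=\sum_{a\in g}w_a$.

1. For $g\ne h$, compute
$$
d_{gh}=\min\left(1,\frac{\|\theta_g-\theta_h\|_1}{\delta\lambda}\right),\qquad c_{gh}=\frac{1-d_{gh}}{\delta d_{gh}},\qquad C_{gh}=m_gm_hc_{gh}.
$$
2. Join groups $g$ and $h$ by an edge of weight $C_{gh}$, and join each group $g$ to one extra vertex by an edge of weight $W_g$. Draw a spanning tree with probability proportional to the product of its edge weights. Delete the extra vertex to obtain a forest.
3. Compute the gradient step $z_a=\beta_a-(w_aA)^{-1}\nabla_a\ell(\beta)$. Let $B_a$ be the $w$-weighted mean of $z$ over the sources in the same tree as $a$.

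Step 2 can be carried out with the algorithm of Wilson (1996). Let $\pi_{gh}$ be the probability that $g$ and $h$ lie in the same tree of the forest.

**Theorem 4.** *Suppose (C1) holds and $\kappa\le1$. For every $\beta$,*

$$
E\,Q(B)\le E\,Q_0(B)\le Q(\beta)-(1-\kappa)\,\tau\sum_{g<h}m_gm_hd_{gh}\pi_{gh}.
$$

*The sum is positive whenever $\beta$ has a shrunken pair.*

For $\kappa<1$, the procedure therefore strictly improves, in expectation, on every estimate with a shrunken pair, including the local minimizers of Theorem 3. Refitting the unpenalized estimator on the sampled partition preserves the bound. If $\ell\ge0$, Markov's inequality shows that each draw satisfies $Q_0(B)\le(1+\epsilon)Q(\beta)$ with probability at least $\epsilon/(1+\epsilon)$.

## 5 Examples

In the first example, let $n=2$, $q=3$, $H=I$, $\delta=3$ and $\lambda=1$, so that $\kappa=3/2$. Take $y_1-y_2=(2.5,0.2,0.1)$. The estimated difference minimizes $\frac14\|\gamma-(y_1-y_2)\|^2+p(\|\gamma\|_1)$. When $\|\gamma\|_1<3$, negative curvature excludes minimizers with two or more nonzero coordinates. Comparing the remaining candidates gives $\widehat\gamma=(1.5,0,0)$, so two coefficients are pooled and one is not. With the same $\tau=3/2$ and any $\delta<2$, Theorem 1 gives $\widehat\beta=y$.

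The second example shows that the group size in Theorem 1(i) is sharp. Let $H=wI$, and let $m<\kappa=\delta w/2$ be a positive integer. Give $m$ sources the data $te_1$ and $m$ others the data $0$. Two sources with equal data are fused at every global minimizer, since otherwise moving both to the better of their two positions lowers $Q$. The problem thus reduces to minimizing $\frac{w}{4m}\|\gamma-te_1\|^2+p(\|\gamma\|_1)$. For $2m\lambda/w<t<\delta\lambda$, the calculation in Appendix A.3 gives a shrunken solution, although both groups have size $m$.

Finally, consider Poisson Setting II of Hector (2022), where $\delta=3$ and $N=10^4$. The reported standard error of the unfused first slope is $4.19\times10^{-4}$. Since $(M_{ab})_{rr}\ge1/(M_{ab}^{-1})_{rr}$, this figure suggests $\kappa_H>400$, whatever the correlation between sources. The perfect recovery reported there concerns identical sources and does not conflict with our results. Corollary 2(ii) indicates that the same $\delta$ can give partial fusion when sources differ by amounts of order $\lambda$.

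## 6 Discussion

Model fusion depends on the concavity parameter relative to the information in the data. Under (C1), choosing $\delta<\min_{a<b}(1/w_a+1/w_b)$ guarantees it at every global minimizer. The weights depend on the units of the covariates, so no fixed default for $\delta$ can give this guarantee in general.

Several questions remain open. For dependence outside (4), our sufficient condition $\kappa\le1$ and necessary condition $\kappa_H\le1$ need not coincide. The worst-case local threshold is determined only within a factor of two. The rounding procedure improves a given estimate but need not find a global minimizer. Lastly, the proof uses the fact that all pairs carry the same penalty, and it does not cover weighted or sparse fusion graphs.

## A Appendices

### A.1 Random forests

Take a finite vertex set with vertex weights $W_g>0$ and edge weights $C_{gh}\ge0$. Write $W(S)=\sum_{g\in S}W_g$ and $\mathbf W=\operatorname{diag}(W_g)$. Define the Laplacian by $(\mathbf Lx)_g=\sum_hC_{gh}(x_g-x_h)$. The forest $F$ in Step 2 has law

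$$
P(F)\propto\prod_{e\in F}C_e\prod_{\text{trees }S\text{ of }F}W(S).\tag{6}
$$

The *root* of a tree is its vertex that was joined to the extra vertex. Given $F$, the root of $S$ is $g$ with probability $W_g/W(S)$. Given the vertex sets and roots, the trees are independent, each with probability proportional to the product of its edge weights.

Let $S_g$ be the tree containing $g$. Let $(\Pi x)_g=\bar x_{S_g}$, where $\bar x_S$ is the $W$-weighted mean of $x$ over $S$. If $e=\{g,h\}\in F$, deleting $e$ splits its tree into $S\ni g$ and $S'\ni h$, and we put

$$
\omega_e=\frac{W(S)W(S')}{W(S)+W(S')}.
$$

Identity (8) below is a form of the matrix-forest theorem (Chebotarev and Shamis, 1997; Avena and Gaudillière, 2018; Pilavcı et al., 2021). We include a short proof.

**Lemma 1.** *For every edge $e=\{g,h\}$ and every function $f$ of two vertex sets,*

$$
C_e\,E\{1(S_g\ne S_h)f(S_g,S_h)\}=E\{1(e\in F)\,\omega_e f(S,S')\}.\tag{7}
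$$

*Moreover,*

$$
E\,\Pi=(\mathbf W+\mathbf L)^{-1}\mathbf W.\tag{8}
$$

*Proof.* Adding $e$ is a bijection from forests with $S_g\ne S_h$ to forests containing $e$. It multiplies the weight in (6) by $C_e/\omega_e$, which proves (7).

For $e=\{g,h\}\in F$,

$$
\omega_e(\bar x_S-\bar x_{S'})=-\sum_{k\in S'}W_k(x_k-\bar x_{S\cup S'}).
$$

As $h$ ranges over the neighbors of $g$ in $F$, the sets $S'$ partition $S_g\setminus\{g\}$. The displayed terms therefore sum to $W_g\{x_g-(\Pi x)_g\}$. Take expectations and apply (7) with $f(S,S')=\bar x_S-\bar x_{S'}$. This gives $\mathbf L\,E\Pi x=\mathbf W(x-E\Pi x)$, which is (8). ∎

Now give each vertex a mass $m_g$, and write $m(S)=\sum_{g\in S}m_g$. For an edge $e$ of a rooted tree, let $N_e$ be the mass that $e$ separates from the root. Put $N_e=0$ for edges outside the tree. The next lemma is the key step.

**Lemma 2.** *Let $m_g\ge m>0$ for all $g$. Let $c_{gh}\ge0$ be given for all pairs, with the positive entries forming a connected graph. Draw a spanning tree with probability proportional to the product of the edge weights $C_{gh}=m_gm_hc_{gh}$, and root it at a fixed vertex $o$. For every continuous nonincreasing $\phi:[0,\infty)\to[0,\infty)$,*

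$$
E\sum_e\phi(c_e)N_e\le\frac1m\sum_{g<h}m_gm_h\,\phi(c_{gh}).
$$

*Proof.* By continuity we may assume that all $c_{gh}$ are positive. We use induction on the number of vertices. The case of one vertex is trivial.

Deleting $o$ leaves a rooted forest with law (6), with vertex weights $W_g=m_om_gc_{og}$. In this proof $\mathbf W$, $\mathbf L$ and $\Pi$ refer to that forest. Put

$$
u_g=E\{m(S_g)/W(S_g)\}>0 .
$$

The edge $\{o,g\}$ is present exactly when $g$ is a root, so $EN_{og}=W_gu_g$. Applying (8) to $x_g=m_g/W_g$ gives $\{(\mathbf W+\mathbf L)u\}_g=m_g$. Hence

$$
\Delta_g:=EN_{og}-m_g=m_g(m_oc_{og}u_g-1)=-(\mathbf Lu)_g .
$$

Let $\psi_g=\phi\{1/(m_ou_g)\}$. The sign of $\Delta_g$ is that of $c_{og}-1/(m_ou_g)$, so $\phi(c_{og})\Delta_g\le\psi_g\Delta_g$. Since $\psi_g$ is a nondecreasing function of $u_g$,

$$
\sum_{g\ne o}\phi(c_{og})\Delta_g\le-\psi^\top\mathbf Lu=-\sum_{g<h;\ g,h\ne o}C_{gh}(\psi_g-\psi_h)(u_g-u_h)\le0 .
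$$

The edges at $o$ thus contribute at most

$$
\sum_{g\ne o}m_g\phi(c_{og})\le\frac1m\sum_{g\ne o}m_om_g\phi(c_{og}).
$$

For the other edges, condition on the vertex sets and roots of the forest and apply the induction hypothesis to each tree. Every pair not containing $o$ lies in at most one tree, and $\phi\ge0$. These edges therefore contribute at most $m^{-1}\sum_{g<h;\ g,h\ne o}m_gm_h\phi(c_{gh})$. Adding the two bounds completes the induction. ∎

### A.2 Proofs of Theorems 1 and 4

Fix $\beta$. Let $V$ be a union of its components, and let $m$ be the smallest group size in $V$. Apply Steps 1–3 to the sources in $V$, and set $B_a=\beta_a$ outside $V$. Sums over groups below are restricted to $V$. Let $R$ be the number of pairs of sources in $V$ that lie in different trees, and put

$$
\Gamma=\sum_{g<h}m_gm_hd_{gh}\pi_{gh}.
$$

We prove, for every value of $\kappa$, that

$$
E\{\ell(B)+\tau R\}\le\ell(\beta)+\sum_{g<h}m_gm_h\,p(\|\theta_g-\theta_h\|_1)-\tau\left(1-\frac\kappa m\right)\Gamma.\tag{9}
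$$

*The loss.* Let $\bar z_g$ be the $w$-weighted mean of $z$ over group $g$. Complete the square in (C1). Both $B$ and $\beta$ are constant on groups, so the within-group variation of $z$ cancels and

$$
\ell(B)-\ell(\beta)\le\frac12\sum_gW_g\|B_g-\bar z_g\|_A^2-\frac12\sum_gW_g\|\theta_g-\bar z_g\|_A^2 .
$$

The map $\Pi$ is a $\mathbf W$-orthogonal projection. By (8), for any real vector $x$ indexed by groups,

$$
E\|x-\Pi x\|_{\mathbf W}^2=x^\top\{\mathbf W-\mathbf W(\mathbf W+\mathbf L)^{-1}\mathbf W\}x=\min_t\left\{\|t-x\|_{\mathbf W}^2+t^\top\mathbf Lt\right\}.
$$

Apply this to each coordinate of $(A^{1/2}\bar z_g)_g$, and take for $t$ the same coordinate of $(A^{1/2}\theta_g)_g$. We obtain

$$
E\,\ell(B)\le\ell(\beta)+\frac12\sum_{g<h}C_{gh}\|\theta_g-\theta_h\|_A^2 .
$$

Substituting the definitions in Step 1 shows that

$$
p(\|\theta_g-\theta_h\|_1)=\tfrac12c_{gh}\|\theta_g-\theta_h\|_1^2+\tau d_{gh}.
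$$

Since $\|\cdot\|_A\le\|\cdot\|_1$, it follows that

$$
E\,\ell(B)\le\ell(\beta)+\sum_{g<h}m_gm_h\{p(\|\theta_g-\theta_h\|_1)-\tau d_{gh}\}.\tag{10}
$$

*The count.* From $1-d_{gh}=\delta c_{gh}d_{gh}$ we get

$$
1-\pi_{gh}-d_{gh}=\delta c_{gh}d_{gh}(1-\pi_{gh})-d_{gh}\pi_{gh}.
$$

Multiply by $m_gm_h$, sum over pairs, and use (7) with $f=1$:

$$
ER-\sum_{g<h}m_gm_hd_{gh}=E\sum_{e\in F}d_e\,\delta\omega_e-\Gamma.\tag{11}
$$

By the definition of $\kappa$, we have $\delta w_aw_b\le\kappa(w_a+w_b)$ for all $a\ne b$. Summing over the sources $a$ in $S$ and $b$ in $S'$ gives

$$
\delta\omega_e\le\kappa\,\frac{W(S)m(S')+W(S')m(S)}{W(S)+W(S')}=\kappa\,E(N_e\mid F).
$$

The equality holds because the root falls in $S$ with probability $W(S)/\{W(S)+W(S')\}$.

Next, $d_e=\phi(c_e)$ for the decreasing function $\phi(c)=1/(1+\delta c)$. Condition on the vertex sets and roots and apply Lemma 2 to each tree. This gives $E\sum_ed_eN_e\le\Gamma/m$. The right side of (11) is therefore at most $(\kappa/m-1)\Gamma$. Together with (10), this proves (9).

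If $V$ contains a shrunken pair, the corresponding groups have $d_{gh}>0$ and $C_{gh}>0$. Then $\pi_{gh}>0$, and so $\Gamma>0$.

*Theorem 4.* Take $V$ to be the set of all sources and use $Q(B)\le Q_0(B)\le\ell(B)+\tau R$.

*Theorem 1(i).* Let $\beta$ be a global minimizer, and suppose a component $V$ contains a shrunken pair and has $m>\kappa$. Pairs outside $V$ are unchanged by the rounding. Pairs with exactly one member in $V$ already pay the largest penalty $\tau$. Hence (9) gives $E\,Q(B)<Q(\beta)$, a contradiction.

*Theorem 1(ii).* For $\kappa\le1$, Theorem 4 gives $\inf Q_0\le\inf Q$, and $Q\le Q_0$ gives the reverse inequality. Every minimizer of $Q_0$ then minimizes $Q$. If $\kappa<1$, part (i) shows that a minimizer of $Q$ has no shrunken pair. The two objectives agree at that point, so it also minimizes $Q_0$.

The only property of the $L_1$ norm that we used is that it dominates $\|\cdot\|_A$. This proves the last assertion of Theorem 1. ∎

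### A.3 Proof of Theorem 2

(i) The function $y\mapsto\frac12y^\top Hy-\min Q$ is a finite supremum of affine functions. It is therefore convex and differentiable almost everywhere. For every minimizer $\widehat\beta$, the vector $H\widehat\beta$ is a subgradient, so the minimizer is unique for almost every $y$.

The minimum of $Q_0$ is attained, since there are finitely many partitions. By Theorem 1(ii), a minimizer of $Q_0$ also minimizes $Q$. It is the $H$-orthogonal projection of $y$ onto the vectors that are constant on its groups. For a fixed partition, the difference between two groups in one coordinate of this projection is a nonzero linear function of $y$. Partial fusion is thus confined to a null set.

(ii) By scaling, take $\lambda=1$. Choose $a,b,r$ attaining the maximum in $\kappa_H$, and write $M=M_{ab}$ and $\mu=M_{rr}$. Then $\delta\mu>1$. Because $\mu$ is the largest diagonal entry of $M\succ0$, we have $\|x\|_M\le\mu^{1/2}\|x\|_1$ and $|M_{sr}|<\mu$ for $s\ne r$.

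Fix $t\in(1/\mu,\delta)$. Choose $y^*$ with $y_a^*-y_b^*=te_r$ and all other pairwise distances large. They can be made so large that all other pairs are more than $\delta$ apart throughout the set $\{\ell_{y^*}\le\binom n2\tau\}$. This set contains all minimizers of $Q$ and of $\ell_{y^*}(\beta)+p(\|\beta_a-\beta_b\|_1)$, so these two functions have the same minimizers.

Given $\gamma=\beta_a-\beta_b$, the loss is uniquely minimized where $H(\beta-y^*)=D_{ab}^\top M(\gamma-te_r)$. Its value there is $\frac12\|\gamma-te_r\|_M^2$. With $x=\mu^{-1/2}\|\gamma\|_M$,

$$
\tfrac12\|\gamma-te_r\|_M^2+p(\|\gamma\|_1)\ge\tfrac\mu2(x-t)^2+p(x),
$$

with equality exactly when $\gamma=xe_r$. The right side is strictly convex on $[0,\infty)$. Its derivative is negative at $0$ and positive at $t$. Its minimizer $x^*$ thus lies in $(0,t)$ and satisfies $p'(x^*)=\mu(t-x^*)$.

Hence $Q$ has a unique minimizer, at which $\gamma=x^*e_r$ and $\partial\ell/\partial\beta_{as}=M_{sr}(x^*-t)$. At this point all other pairs are more than $\delta$ apart, and

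$$
\gamma_r>0,\qquad |\partial\ell/\partial\beta_{as}|<p'(\|\gamma\|_1)\quad(s\ne r).\tag{12}
$$

As $y\to y^*$, all minimizers converge to this one. These strict inequalities therefore hold at every minimizer for $y$ in a neighborhood $\mathcal O$ of $y^*$. If $\gamma_s\ne0$ for some $s\ne r$, then

$$
\partial Q/\partial\beta_{as}=\partial\ell/\partial\beta_{as}\pm p'(\|\gamma\|_1)\ne0,
$$

which is impossible at a minimizer. So exactly $q-1$ coordinates agree.

(iii) Under (4), the shared effect cancels from differences, and $M_{ab}=\{w_aw_b/(w_a+w_b)\}A$. Thus $\kappa_H=\kappa$, and parts (i) and (ii) apply. ∎

### A.4 Proofs of the corollaries

*Corollary 1.* The right side of (5) is the MCP of $\|x\|_A$ with largest value $\tau$ and $\delta=1/\bar w$, for which $\kappa=1$. Under (5), the objective with penalty $\rho$ lies between the objective with this MCP and $Q_0$. Sufficiency follows from Theorem 1(ii).

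For necessity, take $\ell(\beta)=\frac12\sum_aw_a\|\beta_a-y_a\|_A^2$ and a pair $a,b$ attaining $\bar w$. Let $y_a-y_b=v$ with $\bar w\|v\|_A^2/2\ge\tau$, and make all other distances large. Then $\inf Q_0=\binom n2\tau$. The minimizer of $\ell$ subject to $\beta_a-\beta_b=x$ has $\rho$-penalized objective at most

$$
\tfrac12\bar w\|x-v\|_A^2+\rho(x)+\left\{\tbinom n2-1\right\}\tau .
$$

Equality of the infima forces $\rho(x)\ge\tau-\bar w\|x-v\|_A^2/2$. Taking the admissible $v$ nearest to $x$ gives (5). ∎

*Corollary 2.* (i) Multiply the weights by a constant slightly above one, keeping $\kappa<1$. Let $\widetilde\ell$ be the quadratic on the right side of (C1), formed from $\ell_N$ at $\widehat\beta_N$. Let $\widetilde Q$ be (1) with loss $\widetilde\ell$.

The total penalty has Lipschitz constant $O(\lambda_N)$ and takes values between $0$ and $O(\lambda_N^2)$. The first fact gives $\|\nabla\ell_N(\widehat\beta_N)\|=O(\lambda_N)$ whenever $\widehat\beta_N$ is interior to $U$. With the second, it gives $\widetilde Q>\widetilde Q(\widehat\beta_N)$ outside a ball of radius $O(\lambda_N)$ about $\widehat\beta_N$.

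Inside that ball, (C2) gives $\widetilde\ell\ge\ell_N$ with probability tending to one, so

$$
\widetilde Q\ge Q_N\ge Q_N(\widehat\beta_N)=\widetilde Q(\widehat\beta_N).
$$

Thus $\widehat\beta_N$ minimizes $\widetilde Q$ globally, and by Theorem 1 it has no shrunken pair. The remaining claim follows as in Section 2.1.

(ii) Write $\beta=\beta_*+\lambda_Nv$. The penalty equals $\lambda_N^2$ times the penalty of $v$ with $\lambda=1$. By Taylor expansion,

$$
\lambda_N^{-2}\{\ell_N(\beta)-\ell_N(\beta_{0N})\}=\ell_y(v)+o_p(1)\left(\|v-y\|+\|v-y\|^2\right).
$$

This holds uniformly on compact sets and, by consistency, at the rescaled estimator $\widehat v$. Comparison with $v=y$ gives $\widehat v=O_p(1)$. Hence $\widehat v$ approaches, in probability, the compact set of minimizers of the limiting problem.

Also $\lambda_N^{-1}\nabla\ell_N(\widehat\beta_N)=H(\widehat v-y)+o_p(1)$. With probability tending to one, the rescaled problem therefore satisfies (12) at $\widehat v$, with all other pairs more than $\delta$ apart. The argument following (12) completes the proof. ∎

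### A.5 Proof of Theorem 3

(i) Let $V$ be a component of a local minimizer $\beta$, with $n'$ sources and total weight $w_V$. Fix a coordinate $r$. Let $u_a$, $a\in V$, be numbers that depend on $a$ only through $\beta_{ar}$, and let $\bar u$ be their $w$-weighted mean.

Perturb $\beta_{ar}$ by $\pm\epsilon(u_a-\bar u)$ for $a\in V$, and average the change in $Q$ over the two signs. Ties in coordinate $r$ within $V$ are preserved, and the penalty of a separated pair cannot increase. For small $\epsilon$, each shrunken pair in $V$ contributes $-\epsilon^2(u_a-u_b)^2/(2\delta)$. By (C1), the loss contributes at most $\frac12\epsilon^2\sum_aw_a(u_a-\bar u)^2$. Local minimality gives, with all sums over $V$,

$$
\sum_{\text{shrunken}}(u_a-u_b)^2\le\frac{\delta}{w_V}\sum_{a<b}w_aw_b(u_a-u_b)^2\le\frac{\kappa}{w_V}\sum_{a<b}(w_a+w_b)(u_a-u_b)^2 .
$$

Define $u$ by assigning independent random signs to the distinct values of $\beta_{ar}$, and take expectations. Since $\sum_{a<b}(w_a+w_b)=(n'-1)w_V$, at most $\kappa(n'-1)$ shrunken pairs differ in coordinate $r$. Summing over $r$ proves the first claim.

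If $V$ contains a shrunken pair, it contains at least two groups. Its shrunken pairs then form a connected graph on $V$, so there are at least $n'-1$ of them. This requires $q\kappa\ge1$.

(ii) Place the sources on the cycle $\mathbb Z/2q\mathbb Z$. For $r=1,\dots,q$, let $I_r$ be the arc $\{r,\dots,r+q-1\}$. Define

$$
\beta^*_{ar}=\tfrac34\delta\lambda\,1(a\in I_r),\qquad y^*_{ar}=\beta^*_{ar}+\frac{\lambda}{2qw}\{2\cdot1(a\in I_r)-1\}.
$$

Neighbors on the cycle differ in exactly one coordinate, so they are shrunken, with $p'=\lambda/4$. All other pairs differ in at least two coordinates and remain separated near $\beta^*$.

Let $\mathcal M$ be the subspace on which, for each $r$, coordinate $r$ is constant on $I_r$ and on its complement. It contains $\beta^*$ and $y^*$. Parametrize it by the midpoints and gaps $x_r$ of these two values. Near $\beta^*$, the restriction of $Q$ to $\mathcal M$ is a strictly convex quadratic in the midpoints plus

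$$
\sum_r\left\{\frac{wq}{4}(x_r-\bar x_r)^2+2p(x_r)\right\},
$$

where $\bar x_r$ is the gap between the two arc means of $y$. Each summand has second derivative $wq/2-2/\delta$, which is positive because $\kappa>2/q$. At $y=y^*$, the restriction is stationary at $\beta^*$. For $y$ near $y^*$, it therefore has a strict local minimizer near $\beta^*$.

It remains to show that leaving $\mathcal M$ increases $Q$. Let $u\perp\mathcal M$, so that each coordinate of $u$ has mean zero on each of its two arcs. Let $T(u)$ be the sum of the absolute increments of $u$ within all these arcs. This is a norm on $\mathcal M^\perp$. On an arc with values $u_1,\dots,u_q$ summing to zero,

$$
u_1+u_q=\sum_{j=1}^{q-1}\left(\frac{2j}{q}-1\right)(u_{j+1}-u_j),\qquad\left|\frac{2j}q-1\right|\le1-\frac2q .
$$

Add a small such $u$ to a point of $\mathcal M$ near $\beta^*$. The total $L_1$ length of the $2q$ cycle edges changes by $T(u)$ plus one term $\pm(u_1+u_q)$ for each arc. It thus increases by at least $2T(u)/q$.

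Each edge length changes by $O(\|u\|)$, and $p'$ is continuous. On a sufficiently small neighborhood of $\beta^*$, the penalty therefore increases by at least $\lambda T(u)/(4q)$. The loss changes by $\frac w2\|u\|^2-w(y-y^*)^\top u$. For $y$ close enough to $y^*$, the total change is positive whenever $u\ne0$. The minimizer on $\mathcal M$ is thus a strict local minimizer of $Q$, and its $2q$ neighboring pairs have the stated form. ∎
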